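# Community Exploration on Networks: From Adaptive Feedback to Extra Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study community exploration when communities may overlap and members pass the explorer's message along a network. The model contains influence maximization with full-adoption feedback. We ask how much extra budget a non-adaptive explorer needs to match an adaptive one. For networks with at most one path from any member to any other, we give the exact answer: obtaining a $1-\varepsilon$ fraction of the adaptive optimum takes $(1-\varepsilon)/\varepsilon^2$ times the budget in the worst case. In particular, the adaptivity gap of these networks is $(3+\sqrt5)/2$, the square of the golden ratio. The lower bounds hold for ordinary influence maximization. For arbitrary networks, we prove that $O(\varepsilon^{-9})$ times the budget suffices, whatever the size of the network.

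## 1 Introduction

Suppose that Mary wants to publicize a campus event by visiting student clubs. The clubs share members, and the students she meets may tell their friends, who may tell theirs. She could wait after each visit, see how far the news has spread, and then choose the next club. Or she could fix her schedule in advance and make up for the missing feedback with more visits. How many more would she need?

An advertiser faces the same choice between a slow, closely monitored campaign and a larger one launched all at once. So does an outreach program whose participants recruit their peers.

Chen, Huang, Chen and Lui [11] introduced community exploration and found optimal non-adaptive and adaptive methods for disjoint communities with uniform sampling. They left open overlapping communities, general meeting probabilities, graph structure, and the gap between the two kinds of exploration. We treat these together. Each visit meets a random set of members with an arbitrary distribution, and the message then spreads by an independent cascade.

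The network makes the problem hard because the outcomes of different visits are no longer independent. Even when each community is a single member, we obtain adaptive influence maximization with full-adoption feedback [14]. Determining its *adaptivity gap*, the worst ratio of the adaptive to the non-adaptive optimum, was posed as an open problem in [9, 10, 18]. Chen and Peng [9] proved a lower bound of $e/(e-1)\approx1.58$. D'Angelo, Poddar and Vinci [12] proved an upper bound of $\lceil n^{1/3}\rceil$ for $n$ members.

First, we consider *unique-path* networks, which include all directed and undirected forests. For every ratio between the two budgets, we determine exactly the fraction of the adaptive optimum that a non-adaptive explorer can guarantee. At equal budgets the gap is $(3+\sqrt5)/2\approx2.618$. The gap of influence maximization is therefore larger than $2$, the tight value for submodular stochastic probing [7].

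Second, we consider arbitrary networks. We show that a constant multiple of the budget replaces feedback up to any desired accuracy. This is stronger than a constant adaptivity gap, which would still allow a fixed share of the reward to be out of reach of every constant multiple of the budget.

| Network | Adaptivity gap | Budget ratio for a $1-\varepsilon$ fraction |
|---|---|---|
| No edges (cf. [2]) | at most $e/(e-1)$ | at most $\ln(1/\varepsilon)$ |
| Unique-path | exactly $(3+\sqrt5)/2$ | exactly $(1-\varepsilon)/\varepsilon^2$ |
| Arbitrary | between $(3+\sqrt5)/2$ and $4+\sqrt6$ | between $(1-\varepsilon)/\varepsilon^2$ and $(13/\varepsilon)^9$ |

Our two main contributions are thus (a) the exact exchange rate between feedback and budget on unique-path networks, and (b) a proof that over all networks this rate is polynomial in $1/\varepsilon$ and independent of the network. We do not determine the exact rate for arbitrary networks.

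## 2 Problem Definition

Let $G$ be a finite directed graph on a set $V$ of members. Each edge $e$ is *live* with probability $p_e>0$ and *blocked* otherwise, independently of the other edges. The live graph is drawn once and is hidden. There are $m$ communities. A visit to community $i$ *meets* a random set $T\subseteq V$ with distribution $P_i$, independently of everything else. A member is *reached* if it is met, or if a live path leads to it from a member who is met. The reward is the number of reached members.

A non-adaptive explorer fixes all visits in advance. An adaptive *policy* observes, after each visit, the set $T$ and the state of every edge leaving a reached member. It may randomize and may stop early. We write $\mathrm{OPT}_N(K)$ and $\mathrm{OPT}_A(K)$ for the best expected rewards with at most $K$ visits.

The model of [11] has no edges, and its visits meet one uniform member of one of several disjoint sets. *Influence maximization* [16] has one community for each member, and a visit meets exactly that member. We then call a visit a *seed*.

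Our guarantees hold for each member separately. Fix a *target* $u\in V$. Let $A$ be the random set of members with a live path to $u$, including $u$ itself. For $z\in\mathbb R_+^m$ and $S\subseteq V$, define
$$
z(S)=\sum_{i=1}^m z_i\,P_i(T\cap S\neq\emptyset),\qquad f(z)=\mathbb E\big[1-e^{-z(A)}\big].
$$
Thus $f(z)$ is the probability of reaching $u$ when each community $i$ receives an independent $\mathrm{Poisson}(z_i)$ number of visits.

For a given policy, let $h$ be the probability that it reaches $u$, and let $x_i$ be its expected number of visits to community $i$. For a fixed set $S$, the value $x(S)$ is the expected number of its visits that meet $S$.

We turn a policy with budget $K$ into an allocation with budget $K'=yK$ as follows. Make $K'$ independent draws, each of which visits community $i$ with probability $x_i/K$ and is idle with the remaining probability. Given $A$, the target is missed with probability $(1-x(A)/K)^{K'}\le e^{-yx(A)}$. Since $x$ does not depend on the target, summing over targets gives
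$$
f(yx)\ge c\,h\ \text{ for all targets and policies}\quad\Longrightarrow\quad \mathrm{OPT}_N(K')\ge c\,\mathrm{OPT}_A(K). \tag{1}
$$
With no edges we have $A=\{u\}$ and $h\le\min\{1,x(A)\}$, so $c=1-e^{-y}$ works. This is the first row of the table.

For $D\subseteq V$, the network $G-D$ is obtained by deleting $D$ from the graph and from every set that is met. We write $A_D$ for the set of members with a live path to $u$ that avoids $D$. If $u\in D$, then $A_D=\emptyset$.

## 3 Exploration on Unique-Path Networks

A network is *unique-path* if there is at most one simple directed path from any member to any other. The communities remain arbitrary. For $y>0$, let $\kappa(y)\in(0,1)$ be the solution of
$$
\kappa=y(1-\kappa)^2. \tag{2}
$$

### 3.1 Guarantee for Non-adaptive Exploration

**Theorem 1.** *On a unique-path network, $f(yx)\ge\kappa(y)\,h$ for every target, every policy and every $y>0$. Hence $\mathrm{OPT}_N(K')\ge\kappa(K'/K)\,\mathrm{OPT}_A(K)$.*

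**Proof sketch.** We attribute each success of the policy to the member who started the successful path. By the Harris inequality, the Poisson visits do at least as well as marking members independently according to these attributions. Now suppose that the marks achieve only a fraction $c$ of the success probability attainable from their support. A tree inequality shows that some member of the support keeps at least a fraction $(1-c)^2$ of its stand-alone value. Comparing this with the first-order conditions of a worst case gives (2). The details are in Appendix A.

### 3.2 Tight Instances

**Theorem 2.** *For all $y,\varepsilon>0$, there are an influence maximization instance on an acyclic unique-path network and a budget $K$ such that*
$$
\mathrm{OPT}_N(\lceil yK\rceil)\le(\kappa(y)+\varepsilon)\,\mathrm{OPT}_A(K).
$$

**Proof sketch.** Take a binary tree directed towards its root, with edge probability $1/2$. The policy starts at the deepest level and works towards the root. It skips every member whose path has already been touched, so no seed is wasted. Independent seeds with the same frequencies collide, and a Riccati recursion measures their loss. We then join many copies of the tree so that no allocation does noticeably better than these independent seeds. The details are in Appendix B.

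Setting $y=1$, and then $\kappa=1-\varepsilon$, in (2) gives the following.

**Corollary 1.** *The adaptivity gap of unique-path networks is exactly $(3+\sqrt5)/2$. The least budget ratio that guarantees a $1-\varepsilon$ fraction of the adaptive optimum on all such networks is exactly $(1-\varepsilon)/\varepsilon^2$. Both statements remain true for influence maximization on these networks.*

## 4 Exploration on General Networks

The tree inequality is not available when paths can split and meet again. We use a different argument, based on a preliminary round of visits.

### 4.1 What Remains after a Pilot

A *pilot* with intensity $z$ makes an independent $\mathrm{Poisson}(z_i)$ number of visits to each community $i$. Let $\tau$ be everything it observes, and let $D$ be the set it reaches. Then $\Pr(u\in D)=f(z)$.

**Lemma 1.** *Fix a policy with budget $K$. For each $\tau$ with $u\notin D$, there is a policy on $G-D$ with budget $K$, success probability $h^\tau$ and visit vector $x^\tau$, such that*
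$$
h\le f(z)+\mathbb E[h^\tau],\qquad \mathbb E[x^\tau]\le x.
$$
*Here $h^\tau=0$ and $x^\tau=0$ when $u\in D$.*

Now draw a fresh live graph, independent of $\tau$, and let $A$ and $A_D$ refer to it. Put
$$
H=e^{-z(A)},\qquad \hat H=\mathbb E[H\mid\tau,A_D],\qquad \Phi(s)=s\ln s-s+1 .
$$
So $H$ is the probability that a second pilot fails on the fresh graph, and $\hat H$ predicts it from the connections that avoid $D$. The next lemma says that this prediction must be poor. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$.

**Lemma 2.** *On every network,*
$$
\text{(a)}\quad \mathbb E\big[\Phi(\hat H);\,u\notin D\big]\le\tfrac12\,\mathbb E\big[(1-H)^2\big],
\qquad
\text{(b)}\quad \mathbb E\big[\hat H^{-1/9};\,u\notin D\big]\le1 .
$$

Both lemmas are proved in Appendix C.

### 4.2 Replacing Feedback by Budget

Part (a) gives a starting point at equal budgets.

**Theorem 3.** *On every network, $h\le(4+\sqrt6)\,f(x)$ for every target and every policy.*

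Part (b) then makes the loss vanish as the budget grows.

**Theorem 4.** *On every network, $f(yx)\ge(1-13\,y^{-1/9})\,h$ for every target, every policy and every $y\ge1$. Hence, for $0<\varepsilon<1$,*
$$
K'\ge(13/\varepsilon)^9K\quad\Longrightarrow\quad\mathrm{OPT}_N(K')\ge(1-\varepsilon)\,\mathrm{OPT}_A(K).
$$

**Proof sketch.** Suppose that a pilot with intensity $yx$ falls well short of the policy. By Lemma 1 and Theorem 3, one more batch of visits, chosen after seeing the pilot, recovers a constant share of the shortfall. By Lemma 2(b), this batch must also succeed fairly often on live graphs where an independent pilot fails. Its average intensity is at most $x$, so the derivative of $f(yx)$ in $y$ is large. Integrating gives the theorem. Appendix D proves Theorems 3 and 4.

**Discussion.** Because the guarantees hold for every target, they also hold when members have arbitrary non-negative weights. They apply to every weaker form of feedback, such as delayed or myopic feedback, since a policy may ignore what it sees. The constant in Theorem 4 is far too large for practical use. Its significance is that it depends on neither the network nor $K$.

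## 5 Related Work

For disjoint communities, the greedy policy is optimal [8, 11]. Golovin and Krause [14] showed that it is a $(1-1/e)$-approximation for influence maximization with full-adoption feedback. Esfandiari, Karbasi and Mirrokni [13] obtained nearly the same guarantee with polylogarithmically many rounds of feedback. Theorem 4 uses no feedback and pays with budget.

For independent outcomes, the tight adaptivity gap is $e/(e-1)$ under a matroid constraint [2] and $2$ under prefix-closed constraints [7]. With myopic feedback, Peng and Chen [18] bounded the gap of influence maximization by $4$. With full-adoption feedback, the gap is at most $2$ on out-arborescences [9] and at most $2e^2/(e^2-1)$ on in-arborescences [12]. Our tight instances are not arborescences. For general triggering models the gap is unbounded [10]. A recent preprint of de Azevedo and Hennebelle [3] also treats full-adoption gaps. We have seen only excerpts of it, so our comparisons are with the earlier papers.

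Several of our tools come from earlier work. Poisson rounding of a policy appears in [2], and [9] applies rounding target by target on out-arborescences. The set $A$ is the reverse-reachable set of [6]. Lemma 3 is in the spirit of Lyons's capacity bound for percolation on trees [17]. Joining many copies of a gadget through common seeds follows an idea in [10]. Lemma 6 is due to van den Berg and Kahn [5]; see [4] for directed graphs.

## 6 Future Work

We have determined how much budget feedback is worth on unique-path networks, and bounded it polynomially on all networks. We conjecture that Theorem 1 holds on every network. This would make the adaptivity gap of influence maximization exactly $(3+\sqrt5)/2$ and lower the exponent in Theorem 4 from $9$ to $2$. Another question is how the exchange rate improves when a few rounds of feedback are allowed.

## References

[1] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete*, 43, 1978.

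[2] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62, 2016.

[3] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973, 2026.

[4] J. van den Berg, O. Häggström and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms*, 29, 2006.

[5] J. van den Berg and J. Kahn. A correlation inequality for connection events in percolation. *Annals of Probability*, 29, 2001.

[6] C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[7] D. Bradac, S. Singla and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. *APPROX/RANDOM*, 2019.

[8] S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR*, 14, 2013.

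[9] W. Chen and B. Peng. On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. *ISAAC*, 2019.

[10] W. Chen, B. Peng, G. Schoenebeck and B. Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. *AAAI*, 2020.

[11] X. Chen, W. Huang, W. Chen and J. C. S. Lui. Community exploration: from offline optimization to online learning. *NeurIPS*, 2018.

[12] G. D'Angelo, D. Poddar and C. Vinci. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. *Artificial Intelligence*, 318, 2023.

[13] H. Esfandiari, A. Karbasi and V. Mirrokni. Adaptivity in adaptive submodularity. *COLT*, 2021.

[14] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.

[15] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

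[16] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[17] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20, 1992.

[18] B. Peng and W. Chen. Adaptive influence maximization with myopic feedback. *NeurIPS*, 2019.

---

# Supplementary Materials

We use two classical inequalities.

- **Harris inequality [15].** Two decreasing functions of independent bits have non-negative covariance.
- **Four functions theorem [1].** Let $F_1,\dots,F_4$ be non-negative functions on the subsets of a finite set. If $F_1(S)F_2(S')\le F_3(S\cup S')F_4(S\cap S')$ for all $S,S'$, then $(\sum F_1)(\sum F_2)\le(\sum F_3)(\sum F_4)$.

## A Analysis for Unique-Path Networks

Fix the target $u$ and consider only members that have a path to $u$. These paths form a tree directed towards $u$, and $v\in A$ exactly when the path of $v$ is live. Let $q_v=\Pr(v\in A)>0$. We first prove the theorem and then its supporting lemma.

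**Proof of Theorem 1.** Fix an order on the members. If the policy reaches $u$, consider its first visit that meets $A$, and call the first member of $A$ met in that visit the *origin*. Let $\nu_v$ be the probability that the origin is $v$. Then $\sum_v\nu_v=h$, and $\nu$ lies in the polytope
$$
\mathcal P=\Big\{\nu\ge0:\ \sum_{v\in U}\nu_v\le\Pr(A\cap U\ne\emptyset)\ \text{ for all }U\Big\}.
$$
For $\nu\in\mathcal P$, define
$$
W_\nu=\sum_{v\in A}\frac{\nu_v}{q_v},\qquad g(\nu)=\mathbb E\big[1-e^{-yW_\nu}\big].
$$

*Step 1: $f(yx)\ge g(\nu)$.* Consider a visit made when the reached set is $D\not\ni u$, and let $T$ be the set it meets. Let $T_D$ consist of the members of $T$ whose paths avoid $D$. Let $E_v$ be the event that $v$ is the first member of $T_D$ in $A$; it is empty if $v\notin T_D$.

No member of $D$ lies in $A$, and the edges leaving members outside $D$ are still unobserved. So, given the history and $T$, this visit makes $v$ the origin with probability equal to the unconditional probability $\Pr(E_v)$. Hence $\nu_v$ is the expected sum of $\Pr(E_v)$ over such visits.

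Now evaluate these events on an independent live graph, and put $H=e^{-yx(A)}$ for that graph. Given that the path of $v$ is live, both $H$ and $E_v$ are decreasing in the other edges. The events $E_v$ are disjoint, so the Harris inequality gives
$$
\mathbb E[H;\,T\cap A\ne\emptyset]\ \ge\ \sum_v\mathbb E[H;E_v]\ \ge\ \sum_v\Pr(E_v)\,\mathbb E[H\mid v\in A].
$$
Sum over the visits and average over the run of the policy. This yields
$$
\mathbb E[H\,x(A)]\ \ge\ \sum_v\nu_v\,\mathbb E[H\mid v\in A]=\mathbb E[H\,W_\nu].
$$
By convexity, $e^{-yW_\nu}\ge H+yH\,(x(A)-W_\nu)$. Taking expectations proves Step 1.

*Step 2: $g(\nu)\ge\kappa\sum_v\nu_v$ on $\mathcal P$, where $\kappa=\kappa(y)$.* Suppose not, and let $\nu$ maximize $\kappa\sum_v\nu_v-g(\nu)$ over $\mathcal P$. The maximum is positive, so the support $U$ of $\nu$ is non-empty.

Mark each $v\in U$ independently with probability $1-e^{-y\nu_v/q_v}$. Then $g(\nu)$ is the probability that $A$ contains a marked member, and
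$$
\frac{\partial g}{\partial\nu_v}=y\,\eta_v,\qquad\text{where }\ \eta_v=\Pr(A\text{ contains no marked member}\mid v\in A).
$$
Decreasing a positive coordinate keeps $\nu$ in $\mathcal P$. So maximality gives $\eta_v\le\kappa/y=(1-\kappa)^2$ for all $v\in U$. By Lemma 3 below,
$$
g(\nu)\ge\kappa\Pr(A\cap U\ne\emptyset)\ge\kappa\sum_v\nu_v,
$$
a contradiction. The two steps and (1) prove the theorem. ∎

**Lemma 3.** *Let $U$ be a non-empty set of members of the tree, and mark its members independently with arbitrary probabilities. Let $s=\Pr(A\cap U\neq\emptyset)$, let $g$ be the probability that $A$ contains a marked member, and define $\eta_v$ as above. Then*
$$
s-g\le s\,\max_{v\in U}\sqrt{\eta_v}.
$$

**Proof.** Working from the leaves to the root, we can build the random set $A\cap U$ by three operations. We check the inequality for each.

*A single member that is always present.* Here $s=1$ and $s-g=\eta_v\le\sqrt{\eta_v}$.

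*Passing through an edge.* The set is kept with probability $p_e$ and emptied otherwise. This multiplies $s$ and $g$ by $p_e$ and changes no $\eta_v$.

*The union of two independent sets on disjoint members.* Let their parameters be $s_j,g_j$ for $j=1,2$. Put $a_j=1-g_j$ and $b_j=1-s_j\le a_j$. Then
$$
s-g=(s_1-g_1)\frac{a_2+b_2}{2}+(s_2-g_2)\frac{a_1+b_1}{2},
\qquad
s=s_1\frac{1+b_2}{2}+s_2\frac{1+b_1}{2}.
$$
We have $a_j+b_j\le\sqrt{a_j}\,(1+b_j)$, because the difference is $(1-\sqrt{a_j})(\sqrt{a_j}-b_j)\ge0$. Let $t_j$ be the largest $\sqrt{\eta_v}$ within set $j$. By induction $s_j-g_j\le s_jt_j$, so
$$
s-g\le s\,\max\{t_1\sqrt{a_2},\ t_2\sqrt{a_1}\}.
$$
Taking the union multiplies $\eta_v$ by $a_2$ for members of the first set, and by $a_1$ for members of the second. The maximum above is therefore the new $\max_v\sqrt{\eta_v}$. ∎

## B Construction of the Tight Instances

In this section the communities are single members, so $z(A)=\sum_{v\in A}z_v$. Fix $y>0$. Theorem 2 follows by applying Lemma 5 to the trees and policies of Lemma 4.

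### B.1 A single target

**Lemma 4.** *There are trees directed towards a target $u$, and policies that never seed a reached member, for which $f(yx)/h$ is at most $\kappa(y)$ plus an arbitrarily small amount.*

**Proof.** Take the complete binary tree with levels $0,\dots,L$, root $u$ at level $0$, and edge probability $1/2$. Let $\psi(t)=t-t^2/4$. The probability $s_l$ that $A$ contains a member of level $l$ satisfies $s_0=1$ and $s_{l+1}=\psi(s_l)$. Since
$$
\frac1{\psi(t)}=\frac1t+\frac1{4-t}, \tag{3}
$$
we have $s_l\to0$ and $l\,s_l\to4$.

Fix $n<L$. The policy goes through levels $L,L-1,\dots,n$, each in uniformly random order. It seeds $v$ exactly when no member on the path of $v$ has been reached.

The first member of $A$ in this order is always seeded, since otherwise an earlier seed would lie in $A$. Hence $h=s_n$. Moreover, success occurs at level $l$ exactly when $l$ is the deepest level that meets $A$.

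A seed at level $l$ succeeds with conditional probability $2^{-l}$, and the $2^l$ members of that level are symmetric. So each of them is seeded with probability
$$
x_L=s_L,\qquad x_l=s_l-s_{l+1}=s_l^2/4\quad(n\le l<L),\qquad x_l=0\quad(l<n).
$$

Let $f_l$ be the probability that a given member of level $l$ is reached by Poisson seeds of intensity $yx$. Then $f_L\le ys_L$ and $f_l\le yx_l+\psi(f_{l+1})$.

Choose $\gamma>0$ with $\gamma+\gamma^2>y$. Take $n$ so large that $(\gamma+y)s_n\le2$ and $y\le\gamma+\gamma^2(1-s_n/4)^2$. We claim that
$$
f_l\le\gamma s_l+ys_L\qquad(n\le l\le L).
$$
This holds at $l=L$. The function $\psi$ is increasing and $1$-Lipschitz on $[0,2]$. So the claim at $l+1$ gives
$$
f_l\le\frac{ys_l^2}{4}+\psi(\gamma s_{l+1})+ys_L
=\gamma s_l+ys_L+\frac{s_l^2}{4}\Big(y-\gamma-\gamma^2(1-s_l/4)^2\Big),
$$
which proves the claim at $l$.

There are no seeds at levels $l<n$, so (3) gives $1/f_0\ge1/f_n+n/4$. Since $f(yx)=f_0$,
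$$
\frac{h}{f(yx)}\ge\frac{s_n}{\gamma s_n+ys_L}+\frac{ns_n}{4}.
$$
As $L\to\infty$ and then $n\to\infty$, the right side tends to $1+1/\gamma$. Finally, let $\gamma$ decrease to the positive root of $\gamma+\gamma^2=y$. At that root, $\gamma/(1+\gamma)$ solves (2). ∎

### B.2 From a single target to a full instance

**Lemma 5.** *Take a tree directed towards $u$ and a policy with $h>0$ that never seeds a reached member. For every $\varepsilon>0$, there are an influence maximization instance on an acyclic unique-path network and a budget $K$ with*
$$
\mathrm{OPT}_N(\lceil yK\rceil)\le\big(f(yx)/h+\varepsilon\big)\,\mathrm{OPT}_A(K).
$$

**Proof.** Let the tree have $n_0$ members, and let $c=\nabla f(yx)$. All coordinates of $c$ are positive. Since $f$ is concave,
$$
f(z)\le f(yx)+c\cdot(z-yx)\qquad\text{for all }z\ge0. \tag{4}
$$
Choose $\delta>0$ and positive integers $r,N,M$. Put $t=c\cdot x/\delta+n_0+1$ and $K=\lceil Nt/r\rceil$.

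Take $N$ copies of the tree. Give each root $M$ new out-neighbours, called *followers*, with edge probability $1$. For every choice of $r$ distinct copies and one tree member in each, add $K$ identical *hubs*. Each such hub has an edge to each chosen member $v$, with probability $1-e^{-\delta/c_v}$. The resulting network is acyclic and unique-path.

*Adaptive reward.* Run the policy independently in each copy. While budget remains and at least $r$ copies are unfinished, seed an unused hub that points to the next requested seeds of $r$ unfinished copies. A copy whose hub edge is blocked repeats its request.

The expected number of requests needed to finish one copy is
$$
\sum_v\frac{x_v}{1-e^{-\delta/c_v}}\le\sum_vx_v\Big(\frac{c_v}{\delta}+1\Big)\le t-1 .
$$
By the law of large numbers, with probability $1-o(1)$ as $N\to\infty$, the copies together need at most $Nt\le Kr$ requests. In that case fewer than $r$ copies remain unfinished. Thus
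$$
\mathrm{OPT}_A(K)\ge M\,(Nh-r-o(N)).
$$

*Non-adaptive reward.* Fix at most $K'=\lceil yK\rceil$ seeds. The seeds that are not hubs affect at most $K'$ copies and their followers. The hubs act on copy $j$ exactly like Poisson seeds of some intensity $z^j$, and $\sum_jc\cdot z^j\le K'r\delta$. By (4), the expected number of reached followers is at most
$$
M\Big(K'+Nf(yx)+K'r\delta-Ny\,c\cdot x\Big)
=MN\Big(f(yx)+\frac{yt}{r}+y\delta(n_0+1)+o(1)\Big).
$$
Take $\delta$ small, then $r$ large, then $N$ large. Finally take $M$ so large that the members who are not followers contribute a negligible amount. ∎

## C Properties of the Pilot

### C.1 Conditioning on the pilot

**Proof of Lemma 1.** Run the policy on the same live graph as the pilot, without showing it the pilot. No live edge leads from $D$ to its complement. Given $\tau$, the edges leaving members of $D$ are known, and all other edges have their original product distribution.

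The members outside $D$ that the policy reaches are therefore exactly those that its visits reach in $G-D$. An explorer on $G-D$ can simulate the remaining observations. It knows the edges leaving members of $D$. It can privately sample the edges entering $D$, as well as $T\cap D$ given $T\setminus D$.

This defines the policy on $G-D$ when $u\notin D$. Its values $h^\tau$ and $x^\tau$ are the success probability and visit vector of the original policy conditional on $\tau$. Averaging over $\tau$ gives both inequalities. ∎

### C.2 A correlation inequality

We include the proof of the following known inequality [5, 4] for completeness.

**Lemma 6.** *Consider a finite directed graph with independently live edges and a fixed source. Let $R(X)$ be the probability that the source reaches no vertex of $X$. Then*
$$
R(X)\,R(Y)\le R(X\cup Y)\,R(X\cap Y).
$$

**Proof.** We use induction on the number of vertices. If the source is in $X\cup Y$, the left side is zero. Let $Z=X\cap Y$. If $Z$ is empty, the claim is the Harris inequality.

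Otherwise, let $\mu(S)$ be the probability that $S$ is the set of vertices outside $Z$ with a live edge into $Z$. Let $R'$ refer to the graph with $Z$ deleted. For every $X'\supseteq Z$,
$$
R(X')=\sum_S\mu(S)\,R'\big((X'\setminus Z)\cup S\big).
$$
By induction and the monotonicity of $R'$,
$$
R'\big((X\setminus Z)\cup S\big)\,R'\big((Y\setminus Z)\cup S'\big)\le R'\big(((X\cup Y)\setminus Z)\cup S\cup S'\big)\,R'(S\cap S').
$$
Since $\mu$ is a product measure, $\mu(S)\mu(S')=\mu(S\cup S')\mu(S\cap S')$. The four functions theorem completes the proof. ∎

The lemma applies to the set reached by a pilot. The numbers of its visits that meet exactly $T$ are independent over the sets $T$. So we may represent the pilot by a source with an independent edge to one auxiliary vertex for each $T$, and sure edges from that vertex to the members of $T$.

### C.3 The backward search

The *backward search* starts with $B=\{u\}$. While some unexamined edge enters $B$ from outside, it takes the first such edge in a fixed order and records whether it is live. If so, it adds the tail to $B$. The search ends with $B=A$.

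For $D\not\ni u$, the *$D$-censored search* is the same, except that it records "blocked" without looking whenever the tail is in $D$. It ends with $B=A_D$.

A *history* $\sigma$ is a sequence of recorded answers. It determines $B$. Unless it is final, it also determines the next edge, whose tail we call $w$ and whose probability we call $p$. Let $P(\sigma)$ and $P_D(\sigma)$ be the probabilities that the two searches pass through $\sigma$.

For the uncensored search, let $H(\sigma)$ be the conditional expectation of $H$ given $\sigma$. Its initial value is $H_0=\mathbb E[H]=\Pr(u\notin D)$. Let $H_+$ and $H_-$ be its next values after the answers "live" and "blocked", and put $\lambda=1-H_+/H_-$. Then
$$
H_+=H_-(1-\lambda),\qquad H(\sigma)=H_-(1-p\lambda).
$$
Define $\hat H_\pm$ and $\hat\lambda$ in the same way for the $D$-censored search at the same history, when $w\notin D$. All these conditional expectations are positive, since $H>0$.

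**Lemma 7.** *We have $\hat H_-\le H_-$ and $0\le\hat\lambda\le\lambda<1$. Moreover, let $Q(D)$ be the probability that the pilot reaches exactly $D$. Then*
$$
\sum_{D\not\ni u}Q(D)P_D(\sigma)=P(\sigma)H(\sigma),
\qquad
\sum_{D\not\ni u,w}Q(D)P_D(\sigma)=P(\sigma)H_+ , \tag{5}
$$
*where the second identity is for non-final histories.*

**Proof.** Given $\sigma$, a pilot misses $u$ exactly when it avoids $B$. Remove the next edge and all edges recorded as blocked, and let $R$ denote avoidance probabilities in the remaining graph. Then $H_-=R(B)$ and $H_+=R(B\cup\{w\})$.

In the censored search, the edges recorded as blocked with tails in $D$ are in fact still random. All their heads lie in $B$. Put these edges back, redirected to a new vertex $\partial$ that has no outgoing edges. This changes neither of the two values above, and
$$
\hat H_-=R(B\cup\{\partial\}),\qquad \hat H_+=R(B\cup\{w,\partial\}).
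$$
When $p=1$, these formulas serve as the definitions of $H_-$ and $\hat H_-$. Monotonicity gives $\hat H_-\le H_-$ and $\hat\lambda\ge0$. Lemma 6 gives $H_+\hat H_-\le\hat H_+H_-$, that is, $\hat\lambda\le\lambda$.

For (5), note that $P_D(\sigma)=0$ unless $D\cap B=\emptyset$. Run a pilot and the uncensored search on one common live graph. The event that the pilot reaches exactly $D$ depends only on its visits and on the edges with tails in $D$. If $D\cap B=\emptyset$, this event forces every edge from $D$ to $B$ to be blocked. So its joint probability with $\sigma$ is $Q(D)P_D(\sigma)$. Summing over the sets $D$ that avoid $B$, or that avoid $B\cup\{w\}$, gives (5). ∎

### C.4 Proof of Lemma 2

Both $\Phi(s)$ and $s^{-1/9}$ are convex, and the final censored history determines $A_D$. By Jensen's inequality, it suffices to prove the lemma when $\hat H$ is the conditional expectation of $H$ given $D$ and that history. We use this meaning of $\hat H$ in the present subsection.

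**Part (a).** For a function $F$ and a non-final history $\sigma$, let
$$
J_F(\sigma)=pF(H_+)+(1-p)F(H_-)-F(H(\sigma)).
$$
Telescoping along the search gives $\mathbb E[F(H)]=F(H_0)+\sum_\sigma P(\sigma)J_F(\sigma)$. For $F=\Phi$,
$$
J_\Phi(\sigma)=H_-\big[p(1-\lambda)\ln(1-\lambda)-(1-p\lambda)\ln(1-p\lambda)\big].
$$
The bracket vanishes at $\lambda=0$, and its derivative in $\lambda$ is $p\ln\frac{1-p\lambda}{1-\lambda}\ge0$. By Lemma 7, the corresponding increment of the censored search is at most $J_\Phi(\sigma)$. It is zero when $w\in D$, since nothing is then revealed. Telescoping along the censored search and applying (5) gives
$$
\mathbb E[\Phi(\hat H);u\notin D]\le H_0\Phi(H_0)+\sum_\sigma P(\sigma)\,H_+\,J_\Phi(\sigma).
$$

Let $\chi(s)=(1-s)^2/2$. Since $\Phi''(s)=1/s$, the function $\chi-c\,\Phi$ is convex on $[c,1]$ for every $c\in(0,1]$. It and its derivative vanish at $1$. Taking $c=H_+$ gives $H_+J_\Phi(\sigma)\le J_\chi(\sigma)$. Taking $c=H_0$ gives $H_0\Phi(H_0)\le\chi(H_0)$. The right side above is therefore at most $\mathbb E[\chi(H)]$, as required.

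**Part (b).** Define
$$
\theta(p,\lambda)=1-\frac{(1-p)\lambda^2}{1-p\lambda}=\frac{(1-\lambda)\big(1+(1-p)\lambda\big)}{1-p\lambda}.
$$
This is positive and non-increasing in $\lambda\in[0,1)$. For a history, let $\Omega$ be the product of $\theta(p,\lambda)$ over its steps answered "live". We always use the uncensored value $\lambda$ here, so $\Omega$ is a function of the history alone.

First fix $D\not\ni u$, and follow the ratio of $\Omega$ to the current conditional expectation of $H$ along the censored search. A step with $w\in D$ leaves the ratio unchanged. Any other step multiplies it, in expectation, by
$$
p\,\theta(p,\lambda)\frac{1-p\hat\lambda}{1-\hat\lambda}+(1-p)(1-p\hat\lambda)
\le p\big(1+(1-p)\hat\lambda\big)+(1-p)(1-p\hat\lambda)=1,
$$
because $\theta(p,\lambda)\le\theta(p,\hat\lambda)$. The ratio starts at $1/H_0$, and $\Pr(u\notin D)=H_0$. Hence, at the final history,
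$$
\mathbb E[\Omega/\hat H;\,u\notin D]\le1. \tag{6}
$$

Next we show that $\sqrt{H(\sigma)}\,\Omega^{-1/8}$ is a supermartingale along the uncensored search. Put $s=\sqrt{1-\lambda}$, $r=\sqrt{1-p\lambda}$ and $\mu=ps+1-p$. We need
$$
ps\,(\theta^{-1/8}-1)\le r-\mu. \tag{7}
$$
Since $r^2-\mu^2=p(1-p)(1-s)^2$, the right side is at least $p(1-p)(1-s)^2/(2r)$. For the left side, we use the concavity of the fourth root, the identity $1-\theta=(1-p)\lambda^2/r^2$, and the bound $\theta\ge s^2/r^2$:
$$
\theta^{-1/8}-1\le\frac{\theta^{-1/2}-1}{4}=\frac{1-\theta}{4(\sqrt\theta+\theta)}\le\frac{(1-p)(1-s)^2(1+s)^2}{4s(r+s)}.
$$
Now (7) follows from $r(1+s)^2\le2r(1+s)\le2(r+s)$.

By (5) and the supermartingale property,
$$
\mathbb E[\Omega^{-1/8};\,u\notin D]=\sum_{\sigma\text{ final}}P(\sigma)H(\sigma)\,\Omega(\sigma)^{-1/8}
\le\sum_{\sigma\text{ final}}P(\sigma)\sqrt{H(\sigma)}\,\Omega(\sigma)^{-1/8}\le1. \tag{8}
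$$
Finally, $\hat H^{-1/9}=(\Omega/\hat H)^{1/9}(\Omega^{-1/8})^{8/9}$. Hölder's inequality with (6) and (8) proves (b). ∎

## D Analysis for General Networks

### D.1 Equal budgets

**Proof of Theorem 3.** We first note that
$$
h\le\mathbb E[x(A)]. \tag{9}
$$
Indeed, suppose that the reached set is $D\not\ni u$ and the next visit meets $T$. This visit reaches $u$ with conditional probability $\Pr(T\cap A_D\ne\emptyset)\le\Pr(T\cap A\ne\emptyset)$, where both probabilities refer to a fresh live graph. Summing over visits gives (9).

*A worst case.* Let $\alpha(y)=1/y+\sqrt{6/y}+3$. Consider
$$
F=h-\alpha(y)f(yx)
$$
over all networks $G-D_0$ with $u\notin D_0$, all policies with budget $K$ on them, and all $y\in[0,1]$. At $y=0$ we use the continuous extension $F=h-\mathbb E[x(A)]$. There are finitely many networks, and on each the achievable pairs $(h,x)$ form a polytope. So $F$ attains a maximum $F^*$. Since $\alpha(1)=4+\sqrt6$, it suffices to show that $F^*\le0$.

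Suppose that $F^*>0$, and work from now on at a maximizer. By (9), we have $y>0$ and $f:=f(yx)>0$. Write $\alpha=\alpha(y)$.

*Varying the network.* Run a pilot with intensity $z=yx$. On a fresh live graph, put
$$
a=yx(A),\qquad b=yx^\tau(A_D),\qquad H=e^{-a}.
$$
The policies of Lemma 1 belong to the family over which we maximized. So $\mathbb E[h^\tau]\le F^*+\alpha\,\mathbb E[1-e^{-b}]$. Combining this with $h=F^*+\alpha f$ and Lemma 1 gives
$$
\mathbb E[e^{-b}-H]\le f/\alpha. \tag{10}
$$

Let $d(s,t)=s\ln(s/t)-s+t\ge0$, so that $d(H,e^{-b})=e^{-b}-H+H(b-a)$. We have $A_D\subseteq A$ and $\mathbb E[x^\tau]\le x$, and $\tau$ is independent of $A$. Hence $\mathbb E[H(b-a)]\le0$, and the left side of (10) is at least $\mathbb E[d(H,e^{-b})]$.

If $u\in D$, then $b=0$ and $d(H,e^{-b})=\Phi(H)$. Otherwise, since $b$ is determined by $(\tau,A_D)$,
$$
\mathbb E[d(H,e^{-b})\mid\tau,A_D]=\mathbb E[\Phi(H)\mid\tau,A_D]-\Phi(\hat H)+d(\hat H,e^{-b}).
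$$
Put $g=1-H$, so that $\mathbb E[g]=f$. Lemma 2(a) and (10) now give
$$
\mathbb E[\Phi(H)]-\tfrac12\mathbb E[g^2]\le f/\alpha .
$$
Since $\Phi(1-g)=\sum_{j\ge2}g^j/(j(j-1))$, it follows that $\mathbb E[g^3]\le6f/\alpha$. By the Cauchy–Schwarz inequality, $\mathbb E[g^2]\le f\sqrt{6/\alpha}$. Therefore
$$
\alpha\,\mathbb E[\Phi(H)]\le f\Big(1+\tfrac12\sqrt{6\alpha}\Big). \tag{11}
$$

*Varying the intensity.* Since $y>0$ is a maximizer, the derivative of $\alpha(y)f(yx)$ at $y$ is at most zero. Also,
$$
y\,\frac{d}{dy}f(yx)=\mathbb E[aH]=f-\mathbb E[\Phi(H)].
$$
Hence $(\alpha+y\alpha')f\le\alpha\,\mathbb E[\Phi(H)]$.

Let $t=\sqrt{6/y}$. Then $\alpha+y\alpha'=3+t/2$ and $6\alpha=t^2+6t+18$. By (11),
$$
(4+t)^2\le t^2+6t+18,
$$
so $t\le1$. But $y\le1$ gives $t\ge\sqrt6$, a contradiction. ∎

### D.2 Larger budgets

**Proof of Theorem 4.** Let $C=4+\sqrt6<6.5$, and write $\rho(y)=f(yx)$. For $y\ge1$, run a pilot with intensity $z=yx$. On a fresh live graph, put
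$$
X=1-e^{-x^\tau(A_D)},\qquad\delta=\mathbb E[X].
$$
Lemma 1, together with Theorem 3 on each network $G-D$, gives
$$
h\le\rho(y)+C\delta. \tag{12}
$$
By concavity and $\mathbb E[x^\tau]\le x$, we have $\delta\le\rho(1)\le\rho(y)$.

The variable $X$ is determined by $(\tau,A_D)$ and is at most $x^\tau(A)$. So
$$
\mathbb E[X\hat H]=\mathbb E[XH]\le\mathbb E\big[x(A)\,e^{-yx(A)}\big]=\rho'(y).
$$
Also, $X\le1$, $\hat H\le1$, and $X=0$ when $u\in D$. Lemma 2(b) therefore gives
$$
\mathbb E[X\hat H^{-1/9}]\le\delta+\mathbb E[\hat H^{-1/9}-1;\,u\notin D]\le\delta+\rho(y)\le2\rho(y).
$$
Since $X=(X\hat H)^{1/10}(X\hat H^{-1/9})^{9/10}$, Hölder's inequality yields
$$
\delta^{10}\le\rho'(y)\,\big(2\rho(y)\big)^9. \tag{13}
$$

Fix $Y\ge1$. If $\rho(Y)\ge h$, there is nothing to prove. Otherwise $\epsilon(y)=1-\rho(y)/h$ lies in $(0,1]$ for all $y\in[1,Y]$. By (12) and (13),
$$
\epsilon^{10}\le-2^9C^{10}\epsilon',
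\qquad\text{so}\qquad
\frac{d}{dy}\,\epsilon^{-9}\ge\frac{9}{2^9C^{10}}\ge13^{-9}.
$$
Integrating from $1$ to $Y$ gives $\epsilon(Y)^{-9}\ge1+13^{-9}(Y-1)\ge13^{-9}Y$. Thus $\epsilon(Y)\le13\,Y^{-1/9}$. The statement about budgets follows from (1). ∎
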